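# The Optimal Budget for Clustering with Bandit Feedback on Single Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must split $n$ items into two unknown groups, and can observe only one of the $d$ noisy features of one item at a time. Graf, Thuot and Verzelen (2025) bounded the budget needed at error probability $\delta$ by $H\log(1/\delta)$ times a large polylogarithmic factor. They conjectured that the trade-off in their complexity $H$, between finding a good feature and using it, is unavoidable. We sharpen their bound and prove the conjecture for every gap vector with entries in $[-1,1]$. Our instance-dependent upper and lower bounds on the expected budget match up to numerical constants. For the $(1-\delta)$-quantile they match up to a factor $O(\log\log(1/\delta))$, and up to constants when the gaps take a bounded number of values. Without any knowledge of the instance, our algorithm pays one factor $\log d$ on its search cost and an additive iterated logarithm. We show that this factor $\log d$ is necessary in high dimension.

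## 1 Introduction

Consider $n$ items, each described by $d$ features. The items form two groups, and the feature vector of an item depends only on its group. In each round, a learner picks an item and a feature and sees the corresponding value in noise. It must recover the groups with error probability at most $\delta$, using few observations. The model comes from crowdsourcing, where a feature is a question that can be asked about an item (Ariu et al., 2024).

The difficulty depends on the proportion $\theta$ of the smaller group and on the difference $\Delta$ between the two feature vectors. Graf, Thuot and Verzelen (2025), henceforth GTV, gave an algorithm whose budget is, with probability $1-\delta$, at most $\tilde C H\log(1/\delta)$, where
$$H=\frac d\theta\Big(\frac1{\|\Delta\|_2^2}+\frac1{s^*}\Big)+\min_{s\in[d]}\Big(\frac ds+n\Big)\Big(\frac1{\Delta_{(s)}^2}+1\Big).\tag{1}$$
Here $\Delta_{(s)}$ is the entry with the $s$-th largest modulus, and $s^*$ maximizes $s\Delta_{(s)}^2$. The factor $\tilde C$ is of order $\log^5(nd)\log(d)(\log\log(1/\delta))^4$, times an iterated logarithm of an inverse gap. Their lower bound is of order $(d/(\theta\|\Delta\|_2^2)+n/\Delta_{(1)}^2)\log(1/\delta)$, which can be polynomially smaller. They conjectured that the minimum over $s$ in (1) is necessary. We know of no later improvement of either bound.

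For gaps bounded by one, we show that the relevant quantity is
$$\frac{d\log(1/\delta)}{\theta\max_s s\Delta_{(s)}^2}+\min_s\frac{(d/s)\log(1/\delta)+n\log(\theta n/\delta)}{\Delta_{(s)}^2}.\tag{2}$$
Our **main contributions** are the following.

- We give an algorithm that attains (2) with one extra factor $\log d$ on the terms containing $d$, and an additive iterated logarithm. When tuned to the instance, it attains (2) up to a numerical constant and remains correct on all other instances (Theorem 3.1).
- We prove that (2) is a lower bound for every such $\Delta$ and every $\theta$, up to a factor $O(\log\log(1/\delta))$. This settles the conjecture. For the expected budget, the two factors $\log(1/\delta)$ that multiply $d$ disappear, and our bounds match up to numerical constants (Theorem 4.1).
- We prove that, for large $d$, no single algorithm avoids the factor $\log d$, even if it knows $\theta$ and $\|\Delta\|_2$ (Theorem 4.3).

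**Connection to good arm identification.** Our search routine runs Median Elimination (Even-Dar et al., 2006) on random sub-samples of several sizes. Sub-sampling and grids of sizes are standard; see Aziz et al. (2018), Jamieson et al. (2016) and GTV. Returning a single good arm within a fixed budget can cost an extra factor $(\log\log(1/\delta))^2$ (Gong and Sellke, 2023), which is why we classify with a committee of features. The use of separate confidence levels for correctness and for the budget follows Graf and Thuot (2026).

**Connection to noisy computation.** Once a committee is available, it remains to read $n$ bits from noisy queries. The rate $n\log(k/\delta)$ for deciding whether $k$ bits equal one goes back to Feige et al. (1994). Our labeling step adapts the counting algorithm of Gu, Li and Xu (2025), which uses random walks with a growing threshold. We analyze it for errors that need not be identically distributed.

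**Connection to other lower bounds.** Averaging over the position of the signal is used by Castro (2014) and GTV. Saad et al. (2026) prove quantile bounds over permuted instances for dueling bandits. Our truncation of likelihood ratios is related to the simulator of Simchowitz et al. (2017), and our pigeonhole argument over scales to that of Carpentier and Locatelli (2016). Plain averaging only yields $\|\Delta\|_2^2$. The new ingredients are a change of measure that yields $\max_s s\Delta_{(s)}^2$, and a rearrangement that hides the large entries of $\Delta$ among arbitrary smaller ones.

**Organization of the manuscript.** Section 2 sets up the problem. Section 3 contains the algorithm and its guarantee, and Section 4 the lower bounds. Sections 5 and 6 give examples and remaining questions. All proofs are in the appendices.

## 2 Problem formulation and notation

An environment $\nu$ assigns to each $(i,j)\in[n]\times[d]$ a distribution $\nu_{i,j}$ with mean $M_{i,j}$. We keep the two assumptions of GTV.

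**Assumption 2.1 (Hidden partition).** There are vectors $\mu^a\ne\mu^b$ and a non-constant $g\in\{0,1\}^n$ with $g(1)=0$ such that row $i$ of $M$ is $\mu^a$ if $g(i)=0$ and $\mu^b$ if $g(i)=1$.

**Assumption 2.2 (SubGaussian noise).** If $X\sim\nu_{i,j}$, then $\mathbb E e^{t(X-M_{i,j})}\le e^{t^2/2}$ for all $t\in\mathbb R$.

In round $t$, a possibly randomized learner chooses $(I_t,J_t)$ using the past and receives a fresh draw from $\nu_{I_t,J_t}$. It stops after $T$ observations and returns $\hat g$. We call $T$ the *budget*. The learner is *$\delta$-PAC* if $\mathbb P_\nu(T<\infty,\ \hat g=g)\ge1-\delta$ for every environment satisfying both assumptions.

Let $\Delta=\mu^a-\mu^b$, with $|\Delta_{(1)}|\ge\dots\ge|\Delta_{(d)}|$, and let $k=\theta n$ be the size of the smaller group. We study $\mathbb ET$ and the $(1-\beta)$-quantile of $T$, for $0<\delta\le\beta\le1/e$. The setting of GTV is $\beta=\delta$. Write
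$$\gamma_s=|\Delta_{(s)}|\wedge1,\qquad B=\log(1/\beta),\qquad \Lambda=\log(k/\delta),$$
so that $1\le B\le\Lambda$. For $x>0$, define
$$\mathcal H(x)=\min_s\frac{x\,d}{\theta s\gamma_s^2}+\min_s\frac{x\,d/s+n\Lambda}{\gamma_s^2},\tag{3}$$
where both minima are over the $s$ with $\gamma_s>0$. Let $\mathcal H^+(x)$ be the same expression with $n\Lambda$ replaced by $n\Lambda+\log\log(e/\gamma_s^2)$.

The letters $c$ and $C$ denote positive numerical constants. Those without a subscript may change from line to line.

## 3 Algorithms

### 3.1 Introduction to our method

As in GTV, all comparisons are made with item 1. An *arm* is a triple $\alpha=(i,j,\sigma)\in[n]\times[d]\times\{\pm1\}$. A *pull* of $\alpha$ draws $X\sim\nu_{i,j}$ and $X'\sim\nu_{1,j}$ and returns $\sigma(X-X')$. Its mean is $D_\alpha=\sigma(M_{i,j}-M_{1,j})$. The average $\hat D$ of $u$ pulls satisfies
$$\mathbb P(\hat D-D_\alpha\ge\eta)\vee\mathbb P(\hat D-D_\alpha\le-\eta)\le e^{-u\eta^2/4}.\tag{4}$$
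If $D_\alpha>0$, then $g(i)=1$, and for every item $i'$ the arm $(i',j,\sigma)$ has mean $g(i')D_\alpha$. An arm with a large mean can therefore classify all the items.

Three choices remove the logarithmic factors. First, each search only has to succeed with constant probability. Second, about $B$ independent searches form a committee, which is certified as a whole. Third, a single labeling process is paused and resumed as the committees improve, so that its risk of error is paid only once.

### 3.2 Warm-up: searching at constant confidence

Fix a finitely supported probability vector $w=(w_\ell)_{\ell\ge0}$, which divides the budget among sub-sample sizes. For $x\geq 1$, put
$$\psi(x)=\min\{2^\ell/w_\ell:\ 2^\ell\ge x,\ w_\ell>0\}.$$
We always require $\psi(nd)<\infty$.

> **Algorithm 1: Scout**$(\mathcal C,b)$, for a set of arms $\mathcal C$ and an integer $b\ge1$.
> 1. For each $\ell$ with $w_\ell b\ge2^\ell$, set $\eta_\ell=\sqrt{2^\ell/(w_\ell b)}$ and do the following.
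>    - Draw $2^{\ell+4}$ arms uniformly from $\mathcal C$, with replacement.
>    - Select one of them, $\alpha_\ell$, by Median Elimination at accuracy $\eta_\ell/4$ (Lemma F.1).
>    - Pull $\alpha_\ell$ another $\lceil2^{11}w_\ell b\rceil$ times, and call the average $\hat D_\ell$.
> 2. Return the $\alpha_\ell$ that maximizes $\hat D_\ell-\eta_\ell/8$. If no $\ell$ qualifies, return any arm.

Suppose that a fraction $1/(2x)$ of the arms have mean at least $h\in(0,1]$. Lemma A.1 shows that $b\ge\psi(x)/h^2$ suffices to find an arm of mean at least $h/2$ with probability $0.99$.

### 3.3 First step: Committee

Each member of the committee comes from two searches. The first looks for an item outside the group of item 1. The second looks for a good feature of that item.

> **Algorithm 2: Committee**$(b,\delta')$.
> 1. Set $m=20\lceil B\rceil$ and $\varepsilon^2=\frac4b\big(5+\frac{\log(1/\delta')}B\big)$.
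> 2. For $q=1,\dots,m$:
>    - let $i$ be the item of the arm returned by Scout$([n]\times[d]\times\{\pm1\},b)$;
>    - let $\alpha_q=$ Scout$(\{i\}\times[d]\times\{\pm1\},b)$;
>    - pull $\alpha_q$ another $b$ times, and call the average $\hat D_q$.
> 3. Keep the $m/2$ members with the largest $\hat D_q$. Let $\hat h$ be the smallest kept $\hat D_q$, minus $\varepsilon$.

If $\hat h>0$, the committee can *vote* on any item $i$. To do so, choose a kept member $(i',j,\sigma)$ uniformly at random and pull $(i,j,\sigma)$ exactly $\lceil48/\hat h^2\rceil$ times. The vote is 1 if the average exceeds $\hat h/2$, and 0 otherwise. By Proposition B.1, with probability $1-\delta'$ the committee is such that each vote is correct with probability at least $4/5$. This holds whether or not the searches succeeded.

### 3.4 Second step: LabelByVotes

> **Algorithm 3: LabelByVotes**$(\delta)$. Run the two copies $\xi=0$ and $\xi=1$ below, giving them votes in turn. Return the output of the first to finish.
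> 1. Start with counters $Y_i=0$ for $i\in[n]$.
> 2. Call item $i$ *marked* if $4^{Y_i}\ge16n^2/\delta$, and let $\hat k$ be the current number of marked items. Call $i$ *active* if it is unmarked and $4^{-Y_i}<16(\hat k+1)/\delta$.
> 3. While some item is active, request a vote on the first active item $i$. Add 1 to $Y_i$ if the vote equals $\xi$, and subtract 1 otherwise.
> 4. Give label $\xi$ to the marked items and $1-\xi$ to the others.

In the copy where $\xi$ is the label of the smaller group, only $k$ items need about $\log(n/\delta)$ votes. The others need about $\log(k/\delta)$. The total is $O(n\Lambda)$ (Proposition C.1).

### 3.5 Main algorithm

> **Algorithm 4: CommitteeClustering**$(\delta,\beta)$, with weights $w$ and an integer $b_0\ge1$.
>
> Start LabelByVotes$(\delta)$. For epochs $r=1,2,\dots$:
> 1. Set $b_r=2^rb_0$ and $\delta_r=\delta/(8nr^2)$, and run Committee$(b_r,\delta_r)$.
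> 2. If $\hat h>0$, let this committee answer the next $\lfloor Bb_r/\lceil48/\hat h^2\rceil\rfloor$ requests of LabelByVotes.
>
> Stop as soon as LabelByVotes finishes, and return its output.

The *default tuning* takes $b_0=1$. With $\ell_0=\lceil\log_2n\rceil$, it takes for $w$ the average of the point mass at $\ell_0$ and the uniform law on $\{\ell\ge0:|\ell-\ell_0|\le\lceil\log_2d\rceil\}$. It depends only on $n$ and $d$.

**Theorem 3.1.** *Let $0<\delta\le\beta\le1/e$. Algorithm 4 is $\delta$-PAC for every tuning. Moreover,*
$$\mathbb P(\hat g=g\text{ and }T\le\bar T)\ge1-\beta\qquad\text{and}\qquad\mathbb ET\le\bar T$$
*hold in each of the following cases.*

*(a) With the default tuning, in every environment, for $\bar T=C\,\mathcal H^+(B\log(ed))$.*

*(b) With a tuning that also depends on $\delta$, $\beta$, $\theta$ and $(\gamma_s)_s$, in every environment with these parameters, for $\bar T=C\,\mathcal H(B)$.*

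For $\beta=\delta$, part (a) reads
$$T\le C\left[\frac{d\log(ed)\log(1/\delta)}{\theta\max_s s\gamma_s^2}+\min_s\frac{\frac ds\log(ed)\log\frac1\delta+n\log\frac{\theta n}\delta+\log\log\frac e{\gamma_s^2}}{\gamma_s^2}\right].$$

- **First term.** This is the cost of finding two items from different groups.
- **Second term.** This balances the search for one of the $s$ best features against the cost of labeling with it. The labeling cost carries no extra factor.

To compare with GTV, note that $\|\Delta\|_2^2\le\log(ed)\,s^*\Delta_{(s^*)}^2$. Also, the minimum in (1) is attained, up to a factor 2, at some $s\le\bar s:=\lceil d/n\rceil\wedge\|\Delta\|_0$. Our bound is therefore at most
$$C\big[\log^2(ed)+\log n+\log\log(e/\gamma_{\bar s}^2)\big]\,H\log(1/\delta),$$
so it implies their main theorem. Taking $\beta=1/e$ gives a bound on $\mathbb ET$ in which $\log(1/\delta)$ no longer multiplies $d$.

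**Corollary 3.2.** *Suppose that $\Delta$ has $s$ nonzero entries, all of modulus $h\le1$. With the default tuning and $\beta=\delta$, with probability at least $1-\delta$ we have $\hat g=g$ and*
$$T\le C\left[\frac{d\log(ed)\log(1/\delta)}{\theta sh^2}+\frac{n\log(\theta n/\delta)+\log\log(e/h^2)}{h^2}\right].$$

## 4 Lower bounds

Throughout this section, $\delta\le\beta\le1/32$ and $n\ge3$. (For $n=2$ there is only one admissible partition.)

For $G\subset[n]$ and $z\in\mathbb R^d$, let $\nu_{G,z}$ be the environment with $\nu_{i,j}=\mathcal N(z_j\mathbf 1\{i\in G\},1)$. Let $\mathcal E_{per}(\Delta,\theta)$ consist of the $\nu_{G,z}$ with $|G|=\theta n$ and $z$ a permutation of $\Delta$. This is the permutation class of GTV for the matrix whose larger group has mean zero. All its members have the same function $\mathcal H$.

Define
$$\lambda=\max_{1\le s\le B\wedge d}\ \frac{\sum_{l\le s}\gamma_l^2}{\max_{l\le s}l\gamma_l^2}.$$
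Comparison with the harmonic sum gives $1\le\lambda\le1+\log(B\wedge d)$. Each group of equal terms in the numerator sums to at most the denominator. Hence $\lambda$ is also at most the number of distinct nonzero values among the $\gamma_l$.

**Theorem 4.1.** *Let $0<\|\Delta\|_\infty\le1$. Every $\delta$-PAC algorithm satisfies*
$$\max_{\nu\in\mathcal E_{per}(\Delta,\theta)}\mathbb P_\nu\big(T>c\,\mathcal H(B/\lambda)\big)>\beta\qquad\text{and}\qquad\max_{\nu\in\mathcal E_{per}(\Delta,\theta)}\mathbb E_\nu T\ge c\,\mathcal H(1).$$

For $\beta=\delta$, we have
$$\mathcal H(B/\lambda)\ge\frac{\log(1/\delta)}{2\lambda}\min_s\Big(\frac ds+n\Big)\Big(\frac1{\Delta_{(s)}^2}+1\Big).$$
Thus the trade-off in (1) is unavoidable, as GTV conjectured. Theorem 3.1(b) supplies the matching upper bounds, with $\beta=1/e$ for the expectation.

**Corollary 4.2.** *Let $0<\|\Delta\|_\infty\le1$. Consider the best performance of a $\delta$-PAC algorithm, in the worst case over $\mathcal E_{per}(\Delta,\theta)$.*

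- *The optimal expected budget lies between $c\,\mathcal H(1)$ and $C\,\mathcal H(1)$.*
- *The optimal $(1-\beta)$-quantile lies between $c\,\mathcal H(B)/\lambda$ and $C\,\mathcal H(B)$.*

In this corollary the algorithm may depend on $(\Delta,\theta)$. The next result shows that it has to. Let $\Delta^s$ have $s$ entries equal to $s^{-1/2}$ and all others zero.

**Theorem 4.3.** *Fix $\theta$ and suppose that $Q:=d/(k\Lambda)\ge2$. For every $\delta$-PAC algorithm, there are $s\in[d]$ and $\nu\in\mathcal E_{per}(\Delta^s,\theta)$ such that*
$$\mathbb P_\nu\big(T>c\log(Q)\,\mathcal H(B)\big)>\beta,$$
*where $\mathcal H$ is the complexity of $(\Delta^s,\theta)$.*

On these instances, Theorem 3.1(a) gives a budget of at most $C\log(ed)\mathcal H(B)$. The worst-case price of adaptation on this family is therefore exactly of order $\log d$ whenever $d\geq 4$ and $k\Lambda\le\sqrt d$.

## 5 Examples

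We compare the bounds on two families, with $\beta=\delta=1/32$ and $n\to\infty$.

**Example 1.** Let $d=n^2$, $\theta=1/2$ and $\Delta=(1,n^{-1/2},\dots,n^{-1/2})$. The lower bound of GTV is of order $n$. By Corollary 4.2, the optimal budget is of order $n^2$.

**Example 2.** Let $d=n$, $\theta=1/n$ and $\Delta_j=j^{-1/2}$. We may take $s^*=d$, and then $H\asymp n^2/\log n$. The optimal budget is of order $n^2$. So no algorithm, even a tuned one, satisfies the bound of GTV with a constant $\tilde C$. A sharp result requires replacing $\|\Delta\|_2^2$ by $\max_s s\Delta_{(s)}^2$.

## 6 Discussion

**Very high confidence.** For gap vectors with many different magnitudes, our quantile bounds differ by the factor $\lambda\le1+\log\log(1/\beta)$. This factor is bounded independently of $n$, $d$ and $\Delta$, but we have not determined the exact order when it is large. Nor have we determined the price of adaptation when $\log Q$ is much smaller than $\log d$.

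**Very small and very large gaps.** An iterated logarithm is a familiar cost of testing with an unknown gap (Farrell, 1964). We prove no lower bound for that term of $\mathcal H^+$. It matters only when $\log\log(e/\gamma_s^2)$ exceeds $n\Lambda$. Our upper bounds cover all gap vectors, whereas the lower bounds assume $\|\Delta\|_\infty\le1$.

## Appendix A. Analysis of Algorithm 1

**Lemma A.1.** *Scout$(\mathcal C,b)$ uses at most $Cb$ observations. Let $h\in(0,1]$ and $1\le x\le nd$. Suppose that at least a fraction $1/(2x)$ of the arms in $\mathcal C$ have mean at least $h$, and that $b\ge\psi(x)/h^2$. Then the returned arm has mean at least $h/2$ with probability at least $0.99$.*

*Proof.* By Lemma F.1, scale $\ell$ costs at most $C2^\ell/\eta_\ell^2+Cw_\ell b\le Cw_\ell b$. Summing over $\ell$ gives the first claim.

Let $\ell$ attain $\psi(x)$. Then $\eta_\ell\le h\le1$, so this scale is used. There are three ways to fail.

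- The sub-sample at scale $\ell$ contains no arm of mean at least $h$. This has probability at most $\exp(-2^{\ell+4}/(2x))\le e^{-8}$.
- Median Elimination fails at scale $\ell$. This has probability at most $10^{-3}$.
- At some scale $\ell'$, we have $|\hat D_{\ell'}-D_{\alpha_{\ell'}}|>\eta_{\ell'}/8$. By (4), this has probability at most $\sum_{\ell'\ge0}2\exp(-8\cdot2^{\ell'})\le10^{-3}$.

Otherwise, the returned arm $\alpha_{\ell'}$ satisfies
$$D_{\alpha_{\ell'}}\ge\hat D_{\ell'}-\eta_{\ell'}/8\ge\hat D_\ell-\eta_\ell/8\ge D_{\alpha_\ell}-\eta_\ell/4\ge h-\eta_\ell/2\ge h/2.\qquad\square$$

## Appendix B. Analysis of Algorithm 2

Fix $s_1,s$ with $\gamma_{s_1},\gamma_s>0$. Call a committee *accurate* if $|\hat D_q-D_{\alpha_q}|>\varepsilon$ for fewer than $m/20$ of its members. Call it *rich* if $D_{\alpha_q}\ge\gamma_s/2$ for at least $3m/5$ of its members.

**Proposition B.1.** *Committee$(b,\delta')$ uses at most $CBb$ observations, and the following hold.*

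1. *It is accurate with probability at least $1-\delta'$.*
2. *If it is accurate and $\hat h>0$, each vote is correct with conditional probability at least $4/5$ given the past.*
3. *It is rich with probability at least $1-\beta/50$, provided that*
$$b\ge\frac{\psi(d/(\theta s_1))}{\gamma_{s_1}^2}\vee\frac{\psi(d/s)}{\gamma_s^2}.\tag{5}$$
4. *If it is accurate and rich, and $\varepsilon\le\gamma_s/8$, then $\hat h\ge\gamma_s/4$.*

*Proof.* The cost follows from Lemma A.1.

(1) Given the members, the estimates are independent. By (4) and $40e\le e^5$, the probability of inaccuracy is at most
$$\binom m{m/20}\big(2e^{-b\varepsilon^2/4}\big)^{m/20}\le\big(e^{5-b\varepsilon^2/4}\big)^{\lceil B\rceil}\le\delta'.$$

(2) At least nine tenths of the kept members have mean at least $\hat h$. For such a member $(i',j,\sigma)$, the arm $(i,j,\sigma)$ has mean 0 if $g(i)=0$, and mean at least $\hat h$ if $g(i)=1$. By (4), the vote is wrong with probability at most $1/10+e^{-3}\le1/5$.

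(3) At least $\theta n$ items have label 1. Hence at least a fraction $\theta s_1/(2d)$ of all arms have mean at least $\gamma_{s_1}$. By Lemma A.1, the first call to Scout returns an arm of positive mean with probability at least $0.99$, and then $g(i)=1$. In that case, at least a fraction $s/(2d)$ of the arms of item $i$ have mean at least $\gamma_s$, and Lemma A.1 applies to the second call.

So the members independently satisfy $D_{\alpha_q}\ge\gamma_s/2$ with probability at least $0.98$. By Hoeffding's inequality, richness fails with probability at most $\exp(-2m\cdot0.38^2)\le\beta^5\le\beta/50$.

(4) More than $m/2$ members have $\hat D_q\ge\gamma_s/2-\varepsilon$. Thus $\hat h\ge\gamma_s/2-2\varepsilon\ge\gamma_s/4$. $\square$

## Appendix C. Analysis of Algorithm 3

**Proposition C.1.** *Suppose that each vote is correct with conditional probability at least $4/5$ given the past. There is a numerical constant $C_1$ such that LabelByVotes$(\delta)$ has the following properties.*

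1. *It returns a wrong labeling with probability at most $\delta/4$.*
2. *It requests more than $C_1n\Lambda$ votes with probability at most $\delta/(4n)$.*
3. *Resumed from any reachable state, it finishes within $C_1n\log(n/\delta)$ further votes with probability at least $0.9$.*

*Proof.* Fix a copy $\xi$. Let $U_i$ be the number of wrong votes minus the number of correct votes that this copy has received on item $i$. Then $U_i=-Y_i$ if $g(i)=\xi$, and $U_i=Y_i$ otherwise. We have $4p+(1-p)/4\le1$ for $p\le1/5$. So for every $F\subseteq[n]$, the product $\prod_{i\in F}4^{U_i}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches a level $x$ with probability at most $1/x$.

(1) Taking singletons for $F$, the probability that some item with $g(i)\neq\xi$ is ever marked is at most $\delta/(16n)$.

Let $n_\xi$ be the number of items with label $\xi$. Suppose that the copy finishes, and that the set $F$ of unmarked items with label $\xi$ has size $f\ge1$. Then $\hat k\ge n_\xi-f$. As no item is active,
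$$\prod_{i\in F}4^{U_i}\ge\big(16(n_\xi-f+1)/\delta\big)^f.$$
Since $\binom{n_\xi}f\le(n_\xi-f+1)^f$, a union bound over $F$ gives probability at most $\sum_{f\ge1}(\delta/16)^f\le\delta/15$. For the two copies together, the error probability is at most $2(\delta/32+\delta/15)\le\delta/4$.

(2) Take a copy with $n_\xi=k$. If no item is wrongly marked, then $\hat k\le k$ at all times, and so
$$-\sum_iU_i\le k\Big(1+\log_4\frac{16n^2}\delta\Big)+(n-k)\Big(1+\log_4\frac{16(k+1)}\delta\Big)\le Cn\Lambda.$$
The last step uses $k\log n=k\log k+k\log(n/k)\le n\log k+n$.

On the other hand, $-\sum_iU_i$ moves by $\pm1$ at each vote, with conditional drift at least $0.6$. By the Azuma–Hoeffding inequality, the probability that the copy receives $q$ votes and this sum gains less than $0.3q$ is at most $e^{-0.045q}$. Take for $q$ a large enough multiple of $n\Lambda$. Then $0.3q$ exceeds the bound above, and $e^{-0.045q}\le\delta/(16n)$. Alternating between the copies at most doubles the number of votes.

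(3) Whatever the votes, $|Y_i|\le1+\log_4(16n^2/\delta)$ at all times. So $\sum_iU_i$ stays in an interval of length $Cn\log(n/\delta)$. Apply the same Azuma–Hoeffding bound to the new votes. $\square$

## Appendix D. Proof of Theorem 3.1

**A bound for every tuning.** Fix $s_1,s$ as in Appendix B, and let $C_2$ be a large constant. Let $r^*$ be the first epoch such that, for all $r\ge r^*$, the value $b=b_r$ satisfies (5) and
$$Bb_r\gamma_s^2\ge C_2(n\Lambda+\log r).\tag{6}$$
It is finite because $\psi(nd)<\infty$. We first prove the conclusions of the theorem with $\bar T=CBb_{r^*}$.

Epoch $r$ costs at most $CBb_r$ observations. The committees do not depend on the labeling process, so we may regard them as generated independently for all $r\ge1$. For $r\ge r^*$, (6) gives
$$\varepsilon^2=\frac{4\,(5B+\log(8nr^2/\delta))}{Bb_r}\le\frac{\gamma_s^2}{64}.$$
By Proposition B.1(4), an accurate and rich committee in epoch $r=r^*+t$ therefore offers at least
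$$\lfloor Bb_r\gamma_s^2/769\rfloor\ge2^tC_1n\Lambda\tag{7}$$
votes.

All committees are accurate except with probability $\sum_r\delta_r\le\delta/(4n)$. On that event, the run coincides with an ideal run in which inaccurate committees vote the true label. Proposition C.1 applies to the ideal run. Hence the output is wrong with probability at most $\delta/(4n)+\delta/4$.

Also, outside an event of probability $\delta/(2n)$, all committees are accurate and $C_1n\Lambda$ votes suffice. By (7), the algorithm then stops by the end of the first rich epoch $r\ge r^*$. So it stops by epoch $r^*$ with $\hat g=g$, except with probability
$$\delta/(2n)+\delta/4+\beta/50\le\beta.$$

For the expectation, let $p_t$ be the probability of reaching epoch $r^*+t$. The preceding argument gives $p_t\le1/n+4^{-t}$. Put $t_0=\lceil\log_2(1+\log n)\rceil$, so that $2^{t_0}\Lambda\ge\log(n/\delta)$. By (7) and Proposition C.1(3), every epoch $r\ge r^*+t_0$ ends the run with conditional probability at least $0.9-\delta_r-\beta/50\ge3/4$. Thus $p_t\le4^{t_0-t}$ as well, and
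$$p_t\le4^{-t}+\min(1/n,\,4^{t_0-t})\le4^{-t}+n^{-1/4}4^{3(t_0-t)/4}.$$
It follows that $\sum_t2^tp_t\le C+Cn^{-1/4}(1+\log n)^{3/2}\le C$, so $\mathbb ET\le CBb_{r^*}$. In particular $T<\infty$ almost surely, and the algorithm is $\delta$-PAC.

**Proof of (b).** Let $s_1$ and $s$ attain the two minima in $\mathcal H(B)$. Let $w$ be the average of three laws: the default weights and the point masses at $\lceil\log_2(d/(\theta s_1))\rceil$ and $\lceil\log_2(d/s)\rceil$. Then $\psi(x)\le6x$ at both arguments in (5). With $b_0=\lceil C\mathcal H(B)/B\rceil$ we get $r^*=1$, and $Bb_1\le C\mathcal H(B)$.

**Proof of (a).** The default weights satisfy
$$\psi(x)\le4n\ \text{ if }x\le n,\qquad\psi(x)\le C\log(ed)\,x\ \text{ if }1\vee\tfrac nd\le x\le nd.$$
For the second bound, the support of $w$ contains an $\ell$ with $x\le2^\ell\le2x$, and $w_\ell\ge c/\log(ed)$.

Let $s$ attain the second minimum in $\mathcal H^+:=\mathcal H^+(B\log(ed))$. We have $\psi(d/s)\le4n+C\log(ed)d/s$ and $B\le\Lambda$. Hence $B\psi(d/s)/\gamma_s^2\le C\mathcal H^+$.

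We choose $s_1$ according to two cases.

- If $d/\theta\le n$, take $s_1=1$. Then $B\psi(d/\theta)/\gamma_1^2\le4n\Lambda/\gamma_s^2\le4\mathcal H^+$.
- If $d/\theta>n$, let $s_1$ attain the first minimum. Then $1\vee\frac nd\le\frac1\theta\le\frac d{\theta s_1}\le nd$, so $B\psi(d/(\theta s_1))/\gamma_{s_1}^2\le C\mathcal H^+$.

In both cases, (5) holds once $Bb_r\ge C\mathcal H^+$.

For (6), put $X=2^r\gamma_s^2$. The condition $Bb_r\ge C\mathcal H^+$ gives $BX\ge C(n\Lambda+\log\log(e/\gamma_s^2))$, and in particular $X\ge C$. Since $r\le2\log(eX)\log(e/\gamma_s^2)$, we have
$$\log r\le1+\sqrt X+\log\log(e/\gamma_s^2).$$
So (6) also holds when $C$ is large. Therefore $Bb_{r^*}\le C\mathcal H^+$. $\square$

## Appendix E. Proof of the lower bounds

Fix a $\delta$-PAC algorithm and an integer horizon $\chi\ge0$. Write $\mathbb P_{G,y}$ for the law of the run in $\nu_{G,y}$. We allow $y=0$, in which case the law does not depend on $G$.

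### E.1 The cost of labeling

**Lemma E.1.** *If $\chi\|y\|_\infty^2\le n\Lambda/4$, then $\mathbb P_{G,y}(T>\chi)\ge1/2$ for some $G$ of size $k$.*

*Proof.* For $\emptyset\ne G\ne[n]$, let $E_G$ be the event that the algorithm stops by time $\chi$ and outputs the partition $\{G,G^c\}$. Then
$$\mathbb P_{G,y}(\{T\le\chi\}\setminus E_G)\le\delta.\tag{8}$$
This also holds for $y=0$, because the law of the first $\chi$ rounds is continuous in $y$ for total variation.

Suppose that the lemma fails. Then $\mathbb P_{G,y}(E_G)\ge1/2-\delta\ge15/32$ whenever $|G|=k$. We average over all pairs $(G,i)$ with $|G|=k$ and $i\notin G$.

A set $G'$ of size $k+1$ is a proper subset of $[n]$, since $n\ge3$. The $k+1$ events $E_{G'\setminus\{i\}}$, $i\in G'$, are disjoint from each other and from $E_{G'}$. By (8), the average of $\mathbb P_{G\cup\{i\},y}(E_G)$ is thus at most $\delta/(k+1)\le e^{-\Lambda}$.

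Over the first $\chi$ rounds, $\mathrm{KL}(\mathbb P_{G,y},\mathbb P_{G\cup\{i\},y})$ is at most $\|y\|_\infty^2/2$ times the expected number of observations of item $i$ under $\mathbb P_{G,y}$. Its average is therefore at most $\chi\|y\|_\infty^2/(2(n-k))\le\Lambda/4$.

Now use data processing, joint convexity and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. They give $\Lambda/4\ge15\Lambda/32-\log2$. This contradicts $\Lambda\ge5\log2$. $\square$

### E.2 Hiding features at random positions

Fix $G$ and $y$, and write $\mathbb P_0=\mathbb P_{G,y}$. Realize the noise in round $t$ as $Z_t-Z_{t-1}$, for a standard Brownian motion $Z$. For real $t\in(0,\chi]$, let $\iota_j(t)$ be the indicator that round $\lceil t\rceil$ takes place and samples an entry of $G\times\{j\}$. This process is predictable. Define
$$N_j(t)=\int_0^t\iota_j,\qquad S_j(t)=\int_0^t\iota_j\,dZ,\qquad R_j(t)=\sqrt{N_j(t)}\vee\max_{t'\le t}|S_j(t')|.$$
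When the time is omitted, it equals $\chi$. Put $\omega_j=\mathbb E_0N_j$ and $\Omega=\sum_j\omega_j$. By Doob's inequality,
$$\mathbb E_0R_j^2\le5\omega_j.\tag{9}$$

Let $A\subseteq[d]$ have size $p\ge1$. Let $a_1\ge\dots\ge a_p\ge0$, with $a_l=0$ for $l>p/2$, and let $u\in[0,\infty)^d$. To each bijection $\pi:A\to[p]$, attach a vector $v^\pi\in\mathbb R^d$ such that:

- **(i)** $|v_j^\pi|\le u_j\vee a_{\pi(j)}$ for $j\in A$, and $|v^\pi_j|\le u_j$ for $j\notin A$;
- **(ii)** exchanging two values of $\pi$ changes at most four coordinates of $v^\pi$.

Set $\kappa=e^{10}$, $\zeta=160\kappa\Omega/p$ and
$$\Psi=\sum_ju_j^2\omega_j+\frac{\Omega\|a\|_1^2}{p^2}+\frac1p\sum_{j\in A}\sum_l\mathbb P_0(a_lR_j\ge1)+\sum_l\zeta a_l^2\,\mathbf 1\{\zeta a_l^2\ge1\}.\tag{10}$$

**Lemma E.2.** *There is a numerical constant $c_0>0$ with the following property. If $\mathbb P_0(T>\chi)\ge1/2$ and $\Psi\le c_0B$, then $\mathbb P_{G,y+v^\pi}(T>\chi)>\beta$ for some $\pi$.*

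*Proof.* Let $L_j(x,t)=\exp(xS_j(t)-x^2N_j(t)/2)$. Over the first $\chi$ rounds, the uniform mixture of the laws $\mathbb P_{G,y+v^\pi}$ has density
$$L=\frac1{p!}\sum_\pi\prod_jL_j(v_j^\pi,\chi)$$
with respect to $\mathbb P_0$. We bound $L$ from below.

**Step 1: truncation.** Let $\tilde L_j(x,\cdot)$ be $L_j(x,\cdot)$ stopped when $|x|R_j(t)$ first reaches 1. By continuity, $e^{-3/2}\le\tilde L_j\le e$. Put
$$\tilde L(t)=\frac1{p!}\sum_\pi\prod_j\tilde L_j(v_j^\pi,t),$$
and let $\rho_t$ be the probability on bijections that is proportional to the summands.

By (ii), exchanging two values of $\pi$ changes $\rho_t(\pi)$ by a factor of at most $(e^{5/2})^4=\kappa$. Exchange position $j$ with each available position in turn, and sum the resulting inequalities. This gives
$$\rho_t(\pi(j)=l)\le\frac\kappa p,\qquad\rho_t\big(\pi(j)=l\mid\pi^{-1}(1),\dots,\pi^{-1}(l-1)\big)\le\frac\kappa{p-l+1}.\tag{11}$$

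**Step 2: the truncated mixture.** At most one $\iota_j(t)$ is nonzero at any time. Itô's formula therefore gives $d\tilde L(t)=\tilde L(t)f(t)\,dZ_t$, where
$$f(t)=\sum_j\iota_j(t)\sum_\pi\rho_t(\pi)\,v_j^\pi\,\mathbf 1\{|v_j^\pi|R_j(t)<1\}.$$
By (i) and (11), $|f(t)|\le\sum_j\iota_j(t)(u_j+\kappa\|a\|_1/p)$. Hence $\mathbb E_0\int_0^\chi f^2\le C\Psi$. Since $\log\tilde L(\chi)=\int f\,dZ-\frac12\int f^2$, the Itô isometry yields
$$\mathbb E_0|\log\tilde L(\chi)|\le C(\sqrt\Psi+\Psi).\tag{12}$$

**Step 3: avoiding heavily explored columns.** Define the random sets
$$F_l=\{j\in A:\ a_lR_j\ge1\text{ and }R_j^2>\zeta\}.$$
They are empty for $l>p/2$. Let $\Pi$ be the set of bijections with $\pi^{-1}(l)\notin F_l$ for all $l$.

By (9), the event $\mathcal R=\{\sum_jR_j^2\le40\Omega\}$ has probability at least $7/8$. On $\mathcal R$ we have $|F_l|\le p/(4\kappa)$. Apply the second bound in (11) successively for $l\le p/2$, and use $1-x\ge e^{-2x}$ on $[0,1/2]$. On $\mathcal R$, we obtain
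$$\rho_\chi(\Pi)\ge\prod_l\Big(1-\frac{2\kappa|F_l|}p\Big)\ge\exp\Big(-\frac{4\kappa}p\sum_l|F_l|\Big).\tag{13}$$

**Step 4: removing the truncation.** If $|x|R_j<1$, then $L_j(x,\chi)=\tilde L_j(x,\chi)$. Otherwise,
$$\log\frac{L_j(x,\chi)}{\tilde L_j(x,\chi)}\ge-|x|R_j-\frac{x^2R_j^2}2-1\ge-\frac52x^2R_j^2.$$

Take $\pi\in\Pi$ and a column $j$ with $|v_j^\pi|R_j\ge1$. If $|v_j^\pi|\le u_j$, then $(v_j^\pi R_j)^2\le u_j^2R_j^2$. If not, then $j\in A$ and $|v_j^\pi|\le a_l$ for $l=\pi(j)$. In that case $a_lR_j\ge1$, so $j\notin F_l$ forces $R_j^2\le\zeta$. Thus $1\le(v_j^\pi R_j)^2\le\zeta a_l^2$.

Keep only the terms $\pi\in\Pi$ in $L$ and use (13). On $\mathcal R$ we get $L\ge e^{-\Xi}$, where
$$\Xi=|\log\tilde L(\chi)|+\frac{4\kappa}p\sum_l|F_l|+\frac52\sum_ju_j^2R_j^2+\frac52\sum_l\zeta a_l^2\mathbf 1\{\zeta a_l^2\ge1\}.$$

By (9), (10) and (12), $\mathbb E_0\Xi\le C(\sqrt\Psi+\Psi)$. Since $B\ge1$, this is at most $B/16$ when $c_0$ is small. So $\Xi\le B/2$ with probability at least $7/8$, and
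$$\frac1{p!}\sum_\pi\mathbb P_{G,y+v^\pi}(T>\chi)=\mathbb E_0[L\,\mathbf 1\{T>\chi\}]\ge\Big(\frac12-\frac18-\frac18\Big)e^{-B/2}=\frac{\sqrt\beta}4>\beta.\qquad\square$$

**Lemma E.3.** *Suppose that $a_l=2\gamma_l\mathbf 1\{l\le s\}$ for some $s\le p/2$, and that $l\gamma_l^2\le W$ for all $l\le s$. There is a numerical constant $c_1>0$ such that $\Psi\le c_0B$ whenever*
$$\sum_ju_j^2\omega_j\le c_1B\qquad\text{and}\qquad\lambda\Omega W/p\le c_1B.$$

*Proof.* We have $a_l\le2\sqrt{W/l}$, so $\|a\|_1^2\le16Wp$. The second term of (10) is thus at most $16\Omega W/p$.

At most $4WR_j^2$ indices $l$ satisfy $a_lR_j\ge1$. By (9), the third term is at most $20\Omega W/p$.

The indices that contribute to the fourth term form an initial segment of $[s]$. Its length is at most $4\zeta W\le640\kappa c_1B\le B$ for small $c_1$. By the definition of $\lambda$, the fourth term is at most $4\zeta\lambda W\le640\kappa c_1B$.

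Altogether, $\Psi\le(37+640\kappa)c_1B$. $\square$

### E.3 A rearrangement lemma

For the trade-off, we will replace the large entries of $\Delta$ by a filler value and later restore them at random positions. The filled positions must then receive other entries of $\Delta$, and the algorithm may have sampled those positions heavily. The next lemma chooses a filler value that can first be moved cheaply to lightly sampled positions.

**Lemma E.4.** *Let $1\le s<d$, and let $d-s$ numbers in $[-h,h]$ be given. There is $y^*\in[-h,h]$ such that the vector $y$ formed by these numbers and $s$ copies of $y^*$ has the following property. For all weights $\omega_j\ge0$ with $\sum_j\omega_j\le\chi$, there are a permutation $y'$ of $y$ and a set $K$ of size $s$ such that*
$$y'_j=y^*\ \text{ for }j\in K,\qquad\sum_{j\in K}\omega_j\le\frac{s\chi}d,\qquad\sum_j\omega_j(y'_j-y_j)^2\le140\,\frac{sh^2\chi}d.$$

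*Proof.* By repeated bisection, choose closed intervals $[-h,h]=\mathcal I_0\supset\mathcal I_1\supset\cdots$ such that $\mathcal I_r$ has length $2h2^{-r}$ and contains at least $(d-s)2^{-r}$ of the given numbers. Let $y^*$ be their common point, and put $A_r=\{j:y_j\in\mathcal I_r\}$. Then
$$|A_r|\ge s+(d-s)2^{-r}\ge s\vee d2^{-r}.$$
Let $K_r$ consist of $s$ elements of $A_r$ with the smallest weights. Its total weight is at most $2^rs\chi/d$.

For some large $r_0$, the vector $y$ equals $y^*$ on $A_{r_0}$. Set $y^{(r_0)}=y$. For $r=r_0-1,\dots,0$, obtain $y^{(r)}$ from $y^{(r+1)}$ by exchanging the entries on $K_{r+1}\setminus K_r$ with those on $K_r\setminus K_{r+1}$.

By induction, $y^{(r)}$ equals $y^*$ on $K_r$, and it differs from $y$ by a permutation within $A_r$. So all entries exchanged at step $r$ lie in $\mathcal I_r$, and
$$\sum_j\omega_j\big(y_j^{(r)}-y_j^{(r+1)}\big)^2\le4h^24^{-r}\cdot\frac{3\cdot2^rs\chi}d=12\cdot2^{-r}\,\frac{sh^2\chi}d.$$
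Take $y'=y^{(0)}$ and $K=K_0$. The triangle inequality in $\ell_2(\omega)$ finishes the proof, because $12(1-2^{-1/2})^{-2}<140$. $\square$

### E.4 Proof of Theorem 4.1

Here $\gamma_l=|\Delta_{(l)}|$. Put $x=B/\lambda$, and write $\mathcal H(x)=H_1+H_2$ for the two terms of (3). Let $c_2$ be a small constant. For each of the horizons $\chi=\lfloor c_2H_1\rfloor$ and $\chi=\lfloor c_2H_2\rfloor$, we find an environment in $\mathcal E_{per}(\Delta,\theta)$ with $\mathbb P(T>\chi)>\beta$. Since $T$ is integer-valued and $H_1\vee H_2\ge\mathcal H(x)/2$, this proves the quantile bound.

**The first term.** Let $W=\max_ll\gamma_l^2$, so that $\chi\le c_2xd/(\theta W)$. Take $y=0$. Lemma E.1 gives $\mathbb P_0(T>\chi)\ge1/2$. Let $G$ consist of the $k$ items with the fewest expected observations in the first $\chi$ rounds under this law. Then $\Omega\le\theta\chi$, so $\Omega W/d\le c_2B/\lambda$.

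Take
$$A=[d],\quad s=\lfloor d/2\rfloor,\quad a_l=2\gamma_l\mathbf 1\{l\le s\},\quad u_j=\sqrt{2W/d},\quad v_j^\pi=\Delta_{(\pi(j))}.$$
Condition (i) holds because $\gamma_l^2\le2W/d$ for $l>s$. Condition (ii) is clear. Finally, $\sum_ju_j^2\omega_j\le2c_2B$, so Lemmas E.3 and E.2 apply.

**The second term.** Now $\chi=\lfloor c_2H_2\rfloor$. Set
$$h^2=2n\Lambda/H_2,\qquad W=2xd/H_2,\qquad s=|\{l:\gamma_l>h\}|.$$
For $l\le s$, we have $H_2\gamma_l^2\le xd/l+n\Lambda\le xd/l+H_2\gamma_l^2/2$, and so $l\gamma_l^2\le W$. Consequently, for $c_2\le1/8$,
$$sh^2\le W,\qquad s\le\frac{xd}{n\Lambda}\le\frac d3,\qquad\chi h^2\le\frac{n\Lambda}4,\qquad\frac{\chi W}d\le\frac{2c_2B}\lambda.\tag{14}$$

If $s=0$, Lemma E.1 with $y=\Delta$ gives the claim. Assume now that $s\ge1$. We make three choices in order.

1. Let $y$ be the vector that Lemma E.4 builds from $\Delta_{(s+1)},\dots,\Delta_{(d)}$.
2. Since $\|y\|_\infty\le h$, Lemma E.1 gives a set $G$ of size $k$ with $\mathbb P_{G,y}(T>\chi)\ge1/2$.
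3. With the weights $\omega_j$ of $\mathbb P_0=\mathbb P_{G,y}$, Lemma E.4 gives $y'$ and $K=\{j_1,\dots,j_s\}$.

Let $A=[d]\setminus K$, so that $p\ge2d/3\ge2s$. The entries of $y'$ on $A$ are exactly $\Delta_{(s+1)},\dots,\Delta_{(d)}$, in some order. For a bijection $\pi:A\to[p]$, define $z^\pi$ as follows.

- If $\pi(j)=l\le s$, set $z_j^\pi=\Delta_{(l)}$ and $z^\pi_{j_l}=y'_j$.
- If $\pi(j)>s$, set $z_j^\pi=y'_j$.

Then $z^\pi$ is a permutation of $\Delta$. Put $v^\pi=z^\pi-y$.

Condition (i) holds with $a_l=2\gamma_l\mathbf 1\{l\le s\}$, with $u_j=|y'_j-y_j|$ on $A$, and with $u_j=2h$ on $K$. Exchanging two values of $\pi$ affects at most two coordinates in $A$ and two in $K$, so (ii) holds. By Lemma E.4 and (14),
$$\sum_ju_j^2\omega_j\le144\,\frac{sh^2\chi}d\le288c_2B,\qquad\frac{\lambda\Omega W}p\le3c_2B.$$
Lemmas E.3 and E.2 now give a $\pi$ with $\mathbb P_{G,z^\pi}(T>\chi)>\beta$.

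**The expectation.** Apply the quantile bound with $\beta=1/32$, and note that $B/\lambda\ge B/(1+\log B)\ge1$. $\square$

### E.5 Proof of Theorem 4.3

If $Q\le100$, apply Theorem 4.1 to $\Delta^1$, for which $\lambda=1$. Assume now that $Q>100$.

Let $\mathcal S$ be the set of powers of two in $[BQ^{1/4},BQ^{3/4}]$. Then $|\mathcal S|\ge\frac12\log Q$. Since $B\le\Lambda$, every $s\in\mathcal S$ satisfies $s/d\le Q^{-1/4}\le1/2$. Since $s\le BQ$, the complexity of $(\Delta^s,\theta)$ is
$$\mathcal H(B)=Bd/\theta+Bd+n\Lambda s\le3Bd/\theta.$$

Let $\chi=\lfloor c_3\log(Q)Bd/\theta\rfloor$ for a small constant $c_3$. Take $y=0$ and choose $G$ as for the first term in Section E.4. Then $\mathbb P_0(T>\chi)\ge1/2$ and $\Omega/d\le c_3B\log Q$.

For $s\in\mathcal S$, take $A=[d]$, $u=0$, $a_l=s^{-1/2}\mathbf 1\{l\le s\}$ and $v_j^\pi=a_{\pi(j)}$. Conditions (i) and (ii) hold. We bound the four terms of (10).

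- The first term is zero.
- The second term is $\Omega s/d^2\le c_3BQ^{-1/4}\log Q\le2c_3B$.
- The fourth term is zero, because $\zeta/s\le160\kappa c_3Q^{-1/4}\log Q<1$ for small $c_3$.
- The third term is $\frac sd\sum_j\mathbb P_0(R_j^2\ge s)$.

The law of $R_j$ does not depend on $s$, and $\sum_{s\in\mathcal S}s\mathbf 1\{s\le R_j^2\}\le2R_j^2$. By (9), the third terms therefore sum over $s\in\mathcal S$ to at most $10\Omega/d\le10c_3B\log Q$. For some $s\in\mathcal S$, the third term is thus at most $20c_3B$.

For this $s$, we have $\Psi\le22c_3B\le c_0B$. Lemma E.2 gives $\nu\in\mathcal E_{per}(\Delta^s,\theta)$ with $\mathbb P_\nu(T>\chi)>\beta$. Finally, $T>\chi$ implies $T>\frac{c_3}3\log(Q)\,\mathcal H(B)$. $\square$

## Appendix F. Technical results

The following is the guarantee for Median Elimination of Even-Dar et al. (2006). We repeat their argument to cover subGaussian pulls.

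**Lemma F.1.** *Given $N$ arms, with $N$ a power of two, and $\eta\in(0,1]$, there is a procedure that uses at most $CN/\eta^2$ pulls and, with probability at least $0.999$, returns an arm whose mean is within $\eta$ of the largest.*

*Proof.* For $r=1,\dots,\log_2N$, put $\eta_r=\frac\eta3(3/4)^r$ and $p_r=2^{-r}/3000$. In round $r$, pull each surviving arm $\lceil16\eta_r^{-2}\log(1/p_r)\rceil$ times, and keep the half with the largest averages. The total number of pulls is at most $CN\eta^{-2}\sum_rr(8/9)^r\le CN/\eta^2$.

By (4), the best survivor is underestimated by more than $\eta_r/2$ with probability at most $p_r$. By (4) and Markov's inequality, half or more of the survivors are overestimated by more than $\eta_r/2$ with probability at most $2p_r$.

Suppose that neither event occurs. Then either the best survivor is kept, or it is outranked by a kept arm that is overestimated by at most $\eta_r/2$. In both cases, the largest surviving mean drops by at most $\eta_r$. To conclude, note that $\sum_r\eta_r\le\eta$ and $\sum_r3p_r\le10^{-3}$. $\square$
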